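\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[numbers,compress]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Decision Sets that Admit No-Regret Learning under Global Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with a global cost, a player repeatedly decides how much to use each of $d$ resources, an opponent sets their prices, and the player pays a norm of the vector of accumulated loads. Sublinear regret is known to be achievable when the decision set is the simplex. We ask for which other decision sets it is achievable. For the makespan, we settle the question for all compact convex sets: regret is sublinear if and only if, up to dominated decisions, the set is a product of blocks on each of which the optimal static cost is concave. For polytopes, we settle it for every $L^p$ norm with $1<p\leq\infty$: only products of simplices qualify. Thus regret is linear for load balancing with a cap on each machine's share, and for routing in every network other than a chain of parallel links. We also find the range of learning rates for the makespan. The minimax regret is zero, linear, or between $T^{1/3}$ and $T^{1/2}$ in order. Learnable polytopes are at the fast end of this range, and curved sets realize every exponent in $(1/3,1/2]$.
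\end{abstract}

\section{Introduction}

In many repeated allocation problems, the distribution of the load across resources matters more than its total. The global cost model of Even-Dar, Kleinberg, Mannor, and Mansour \cite{ekmm} expresses this as a game with $T$ rounds and $d$ resources. In round $t$, the player selects a usage vector $f_t$ from a decision set $\F$. The opponent then selects a price vector $z_t\in[0,1]^d$, which the player observes, and resource $i$ receives the load $f_{t,i}z_{t,i}$. At the end, the player pays the $L^p$ norm of the accumulated loads. Writing $\odot$ for the coordinatewise product, the regret against the best fixed decision is
\[
	r_T=\Big\|\sum_{t=1}^T f_t\odot z_t\Big\|_p-V_p\Big(\sum_{t=1}^T z_t\Big),
	\qquad\text{where}\qquad V_p(y)=\min_{f\in\F}\norm{f\odot y}_p .
\]
The minimax regret is
\[
	R_T(\F,p)=\inf_{f_1\in\F}\ \sup_{z_1\in[0,1]^d}\cdots\inf_{f_T\in\F}\ \sup_{z_T\in[0,1]^d} r_T .
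\]
The central case is the \emph{makespan}, $p=\infty$, for which we write $V$ and $R_T(\F)$. We impose only the following.

\begin{assumption}
$\F$ is a non-empty compact convex subset of $[0,1]^d$.
\end{assumption}

Using less of a resource never hurts the player. The game therefore depends on $\F$ only through its \emph{dominant} $\K=\F+\R_+^d$. If $\F$ has a coordinatewise least element, then $R_T(\F,p)=0$, and we call $\F$ \emph{trivial}.

For $p=1$, the game is online linear optimization. Every decision set then admits $O(\sqrt T)$ regret, which is why methods for experts carry over to paths, trees, matchings, and rankings. For $p>1$, the no-regret guarantees in the literature concern the simplex. For unrestricted vector-valued costs, on the other hand, the best fixed decision can only be matched up to a multiplicative factor \cite{ks}. To our knowledge, it was not known where the boundary between these two behaviors lies.

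\paragraph{Contributions.}
We locate this boundary and describe the rates on its learnable side.
\begin{enumerate}
	\item For the makespan and any $\F$, we have $R_T(\F)=o(T)$ if and only if $\F$ is \emph{admissible}. This means that the resources split into independent blocks and that $V$ is concave on each block (Definition \ref{def-admissible}). Admissible sets have regret $O(\sqrt T)$ and all others have regret $\Theta(T)$ (Theorems \ref{thm-linear} and \ref{thm-sqrt}).
	\item For any $p\in(1,\infty]$ and any polytope $\F$, we have $R_T(\F,p)=o(T)$ if and only if $\F$ has the same dominant as a product of weighted simplices. Otherwise the regret is $\Theta(T)$ (Theorems \ref{thm-polytope} and \ref{thm-sqrt}).
	\item For the makespan, every non-trivial admissible set has regret $\Omega(T^{1/3})$, and this is tight for polytopes. Curvature of $\F$ makes $V$ flatter, which can slow down learning: flatness of order $a$ leads to the rate $T^{(a-1)/(2a-1)}$. Every exponent in $[1/3,1/2]$ occurs, already with two resources (Theorems \ref{thm-flat}, \ref{thm-fast}, and \ref{thm-rates}).
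\end{enumerate}

\subsection{Applications}
\label{sec-applications}
Here is what the results say about some standard decision sets. The first three paragraphs apply to every $p\in(1,\infty]$ and the last two to the makespan.

\paragraph{Load balancing with capacities}
Suppose that no machine may receive more than a fraction $b\in(1/d,1)$ of a job, so that $\F=\{f\in[0,b]^d \mid \sum_i f_i=1\}$. The inequality $\sum_i x_i\geq1$ defines a facet of $\K$ that involves all resources. A product of simplices with this facet would contain the unit vectors, and $\K$ does not. The regret is therefore linear, however close $b$ is to $1$.

\paragraph{Combinatorial decisions}
Let $\F$ be the convex hull of the indicator vectors of a family of sets, none of which contains another. These vectors are the vertices of $\K$. Hence regret is sublinear exactly when the family consists of all ways of picking one element from each of several disjoint groups. Among matroids, this leaves the direct sums of matroids of rank at most one. Choosing two machines out of three, or a perfect matching of $K_{2,2}$, already entails linear regret.

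\paragraph{Routing}
Apply the last criterion to the simple paths from a source to a sink in a directed graph. If exchanging one arc of a path for another yields a path, then the two arcs have the same endpoints. Regret is thus sublinear exactly when the arcs used by these paths form a chain of bundles of parallel arcs.

\paragraph{Load balancing with convex congestion}
Suppose that processing a fraction $\omega(f)$ of a job takes effort $f$, where $\omega$ is an increasing concave bijection of $[0,1]$. Then $\F=\{f\in[0,1]^d\mid\sum_i\omega(f_i)\geq1\}$, and
\[
	\{y\mid V(y)\geq1\}=\Big\{y\in[1,\infty)^d \ \Big|\ \sum_i\omega(1/y_i)\leq1\Big\}.
\]
If $s\mapsto\omega(1/s)$ is convex, this set is convex, $V$ is concave, and regret is sublinear. For smooth $\omega$, the condition reads $-f\omega''(f)\leq2\omega'(f)$. It covers all power laws $\omega(f)=f^{1/k}$ with $k\geq1$.

\paragraph{Resources that cannot be switched off}
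If $\F\subset(0,1]^d$, every block is a single resource. Such a set is either trivial or has linear regret. For $d\geq 2$, this gives linear regret for every Euclidean ball of positive radius in the open cube.

\subsection{Related work}
Even-Dar et al.\ \cite{ekmm} introduced the model on the simplex. They obtained $O(\sqrt T)$ regret from Blackwell approachability when the global cost is convex and the optimal static cost is concave, which covers $L^p$ norms. The idea that concavity of $V$ is sufficient is theirs. Our characterization shows that, for the makespan, taking products is the only other way to obtain a learnable set. For the makespan on the simplex, Rakhlin, Sridharan, and Tewari \cite{rst} proved the bound $O(\sqrt{T\log d})$, and Liu, Hatano, and Takimoto \cite{lht} attained it in polynomial time. Kwon \cite{kwon} treated general norms and made the dependence on $p$ and $d$ explicit. Logarithmic regret is possible for stochastic prices \cite{emm}. General conditions for fast approachability are given in \cite{mp}.

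When each action can produce an arbitrary cost vector, one has to weaken the benchmark \cite{afft,mps} or accept an approximation factor, which Kesselheim and Singla \cite{ks} showed to be $O(\min\{p,\log d\})$. Opponents that play in two phases are a standard source of counterexamples in such problems, see Mannor, Tsitsiklis, and Yu \cite{mty}. We show that, in the cases we classify, they detect every unlearnable decision set.

For $p=1$, the influence of the decision set was studied by Flajolet and Jaillet \cite{fj} and by Huang et al.\ \cite{hlgs}. Non-trivial polytopes force $\Omega(\sqrt T)$ regret \cite{fj}. On strongly convex sets, the leader is stable and regret is logarithmic as long as the average loss stays away from zero \cite{fj,hlgs}. We use a stability estimate of this kind in Lemma \ref{lem-regular}, and a connectedness argument like that of \cite{fj} in Lemma \ref{lem-polytope}. Our strategies run a no-regret algorithm on dual weights, following \cite{abh,shimkin,kwon}. The faster rates come from the choice of regularizer. Proofs are collected in the Appendix.

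\paragraph{Notations}
Let $[d]=\{1,\dots,d\}$, let $\Delta$ be the probability simplex, let $e_i$ be the unit vectors, and let $\one$ be the all-ones vector. Inequalities, quotients, and powers of vectors are coordinatewise. For $S\subseteq[d]$, the vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere, while $\F_S$ and $\K_S$ are the projections of $\F$ and $\K$ onto $\R^S$. A decision attaining $V_p(y)$ is \emph{optimal for $y$}. The function $V_p$ is non-decreasing, positively homogeneous, and $1$-Lipschitz for $\norm{\cdot}_p$ on $\R^d_+$. Constants in asymptotic notation may depend on $\F$ and $p$.

\section{Lower bounds}
\label{sec-lower}
The opponent can end the game at any time by playing $z=0$ from then on. We state the lower bounds for deterministic players. They also hold in expectation for randomized players facing a fixed sequence of prices, since replacing each decision by its mean does not increase the expected cost.

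\begin{definition}
$\F$ \emph{passes the two-phase test} for $p$ if, for all $y,y'\in\R_+^d$, there are $f,f'\in\F$ such that
\[
	\norm{f\odot y}_p=V_p(y)\qquad\text{and}\qquad\norm{f\odot y+f'\odot y'}_p\leq V_p(y+y').
\]
\end{definition}

\begin{lemma}
\label{lem-test}
If $\F$ fails the two-phase test for $p$, then $R_T(\F,p)=\Theta(T)$. This remains true if the player sees $z_t$ before choosing $f_t$.
\end{lemma}

As an illustration, take the makespan and two disjoint routes, one made of arcs $1$ and $2$ and the other of arc $3$. Decisions have the form $(\alpha,\alpha,1-\alpha)$. The prices $y=(1,0,1)$ force $\alpha=1/2$. For $y'=(0,1,1/2)$, we have $V(y+y')=3/5$. In the second phase, arc $2$ then requires $\alpha\leq3/5$ while arc $3$ requires $\alpha\geq4/5$, so the test fails.

To analyze the test for the makespan in general, we use duality.

\begin{definition}
A set $S\subseteq[d]$ is a \emph{cut} if no $f\in\F$ vanishes on $S$. A \emph{certificate} for $y\in\R_+^d$ is a vector $w\in\Delta$ such that $w\cdot(f\odot y)\geq V(y)$ for all $f\in\F$.
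\end{definition}

Note that $V(y)>0$ if and only if $\supp y$ is a cut. Minimality of cuts refers to inclusion.

\begin{lemma}
\label{lem-cert}
Every $y\in\R^d_+$ has a certificate, and if $w^n$ is a certificate for $y^n$ and $(w^n,y^n)\to(w,y)$, then $w$ is a certificate for $y$. Let $w$ be a certificate for $y$, with $V(y)>0$ and $J=\supp w$. Then:
\begin{enumerate}
	\item every $f$ that is optimal for $y$ satisfies $f_iy_i=V(y)$ for all $i\in J$;
	\item $V(y_J)=V(y)$, and if $\supp y$ is a minimal cut, then $J=\supp y$;
	\item $V(y')\geq V(y)\big/\sum_{i\in J}w_iy_i/y'_i$ for every $y'\in\R^d_+$ that is positive on $J$.
\end{enumerate}
\end{lemma}

The next lemma is the main structural step. It says that a minimal cut cannot interact with the other resources at all.

\begin{lemma}
\label{lem-split}
Suppose that $\F$ passes the two-phase test for $p=\infty$, and let $S$ be a minimal cut. Then $V$ is concave on the non-negative vectors supported in $S$, and
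\[
	V(y)=\max\{V(y_S),V(y_{[d]\setminus S})\}\qquad\text{for all }y\in\R_+^d .
\]
\end{lemma}

\begin{definition}
\label{def-admissible}
$\F$ is \emph{elementary} if $[d]$ is a minimal cut and $V$ is concave. It is \emph{admissible} if there are disjoint sets $S_1,\dots,S_m\subseteq[d]$, called \emph{blocks}, such that each $\F_{S_k}$ is elementary and $V(y)=\max_kV(y_{S_k})$ for all $y\in\R^d_+$. We allow $m=0$, with an empty maximum equal to $0$.
\end{definition}

\begin{theorem}
\label{thm-linear}
If $\F$ is not admissible, then $R_T(\F)=\Theta(T)$.
\end{theorem}

Admissible sets can be studied one block at a time.

\begin{lemma}
\label{lem-blocks}
Let $\F$ be admissible, and let $S_0$ be the set of resources outside the blocks. Then $\K=\R_+^{S_0}\times\prod_{k=1}^m\K_{S_k}$ and $R_T(\F)=\max_kR_T(\F_{S_k})$. Moreover, if all blocks are singletons, then $\F$ is trivial.
\end{lemma}

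On an elementary set, $V$ lies below its tangent planes and above the harmonic means of Lemma \ref{lem-cert}. This makes it smooth.

\begin{lemma}
\label{lem-regular}
Let $\F$ be elementary and let $y>0$.
\begin{enumerate}
	\item $V$ is continuously differentiable on the open orthant. With $v=\nabla V(y)$, we have $V(y')\leq v\cdot y'$ for all $y'\geq0$, and $\pi(y)=y\odot v/V(y)$ is the only certificate for $y$.
	\item $V(y)\leq y_i$ and $0<v_i\leq\pi_i(y)^2$ for all $i$.
	\item For $z\in[0,1]^d$ and $\eta=\max_iz_i/y_i$, we have
	\[
		v\cdot z\leq V(y+z)-V(y)+2\eta\qquad\text{and}\qquad\norm{\pi(y+z)-\pi(y)}_\infty\leq9\eta .
	\]
\end{enumerate}
\end{lemma}

Few polytopes are compatible with this smoothness.

\begin{definition}
$\F$ is a \emph{simplex product} if $\K=\{x\geq0\mid c^k\cdot x\geq1,\ k=1,\dots,m\}$ for some $m\geq0$ and non-zero vectors $c^k\geq0$ with pairwise disjoint supports.
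\end{definition}

\begin{lemma}
\label{lem-polytope}
A polytope is admissible if and only if it is a simplex product.
\end{lemma}

For finite $p$, a different argument, which applies the two-phase test to adjacent facets, leads to the same class.

\begin{theorem}
\label{thm-polytope}
Let $1<p\leq\infty$. If $\F$ is a polytope and not a simplex product, then $R_T(\F,p)=\Theta(T)$.
\end{theorem}

The constants in Theorems \ref{thm-linear} and \ref{thm-polytope} depend on $\F$. In multiplicative terms, the loss can be of the same order as the factor $O(\log d)$ that \cite{ks} guarantees for unrestricted vector costs. This follows by adapting the halving opponent of \cite{anr} to rankings.

\begin{lemma}
\label{lem-log}
Let $d=2^k$, let $\F$ be the convex hull of the permutations of $(1/d,2/d,\dots,1)$, and let $T=n(k+1)$. The opponent can force a makespan of at least $n(k+1)/(2d)$ while keeping $V(\sum_tz_t)\leq2n/d$.
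\end{lemma}

We turn to lower bounds for learnable sets. They depend on the following quantity.

\begin{definition}
Let $\F$ be elementary. The \emph{slack} of $w\in\Delta$ at $y>0$ is
\[
	\sigma_y(w)=1-V\big(w/\nabla V(y)\big).
\]
\end{definition}

The slack is the gap, at the point $w/\nabla V(y)$, between $V$ and its tangent plane at $y$. It is non-negative and convex in $w$, and it vanishes at $w=\pi(y)$. For $w>0$ and $\pi=\pi(y)$, part 3 of Lemma \ref{lem-cert} gives $V(w/\nabla V(y))\geq1/\sum_i(\pi_i^2/w_i)$, that is,
\begin{equation}
\label{eq-chi}
	\sigma_y(w)\leq\frac{\chi^2}{1+\chi^2},\qquad\text{where}\quad\chi^2=\sum_i\frac{(w_i-\pi_i)^2}{w_i}.
\end{equation}
Equality holds for a weighted simplex, where $V(y)=1/\sum_i(c_i/y_i)$. A flat decision set thus has the largest possible slack. Put
\[
	\gamma(a)=\frac{a-1}{2a-1}\quad\text{for }2\leq a<\infty,\qquad\gamma(\infty)=\frac12 .
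\]

\begin{theorem}
\label{thm-flat}
Let $\F$ be elementary with $d\geq2$, and let $a\in[2,\infty]$. Suppose that there are $y>0$ and $h\neq0$ with $\sum_ih_i=0$ such that $\sigma_y(\pi(y)+\theta h)=O(|\theta|^a)$ as $\theta\to0$. For $a=\infty$, this means that the slack vanishes for all small $\theta$. Then $R_T(\F)=\Omega(T^{\gamma(a)})$. In particular, by \eqref{eq-chi}, we always have $R_T(\F)=\Omega(T^{1/3})$.
\end{theorem}

The opponent tracks the imbalance of the loads in the direction $h$ and ends the game if it becomes large. A player who prevents this must keep correcting the imbalance, and the opponent makes him pay a small amount in every round for doing so. Only the slack can offset this payment.

\section{Upper bounds}
\label{sec-upper}
Let $\F$ be elementary. Define
\[
	y_t=\one+\sum_{s<t}z_s,\qquad v_t=\nabla V(y_t),\qquad\pi_t=\pi(y_t),\qquad L_t=\sum_{s\leq t}f_s\odot z_s .
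\]
Our strategies choose positive weights $w_t\in\Delta$ and play a decision $f_t$ that is optimal for the price vector $w_t/v_t$. By the definition of the slack,
\begin{equation}
\label{eq-response}
	w_{t,i}f_{t,i}\leq\big(1-\sigma_{y_t}(w_t)\big)\,v_{t,i}\qquad\text{for all }i .
\end{equation}
The weighted load of round $t$ is therefore at most $v_t\cdot z_t$. By Lemma \ref{lem-regular}, these terms add up to at most the benchmark plus $O(\log T)$. Choosing $w_t$ by exponential weights gives the converses of Theorems \ref{thm-linear} and \ref{thm-polytope} for the makespan. For finite $p$, we apply \cite{ekmm} to each block.

\begin{theorem}
\label{thm-sqrt}
If $\F$ is admissible, then $R_T(\F)=O(\sqrt T)$. If $\F$ is a simplex product, then $R_T(\F,p)=O(\sqrt T)$ for every $p\in(1,\infty]$.
\end{theorem}

This argument discards the slack in \eqref{eq-response}. When $w_t$ is far from $\pi_t$, the slack can pay for rapid changes of the weights. A regularizer therefore needs high curvature only near $\pi_t$, which allows it to have a much smaller range. We add a small logarithmic barrier, a standard device (see \cite{fllst}), to handle weights close to zero.

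\begin{definition}
\label{def-strategy}
Given $a\in[2,\infty)$ and $\kappa\in(0,1]$, let $A=2^{a+4}/\kappa$ and $\rho_t=(1+V(y_t))^{-1/(2a-1)}$. Define $\varphi_t:\R\to\R_+$ by $\varphi_t(0)=\varphi_t'(0)=0$ and $\varphi_t''(s)=A/(\rho_t^a+|s|^a)$, and let
\[
	\psi_t(w)=\sum_{i=1}^d\Big(\varphi_t(w_i-\pi_{t,i})+A\rho_t^{2-a}\log\frac1{w_i}\Big).
\]
The \emph{centered strategy} takes for $w_t$ the maximizer of $w\cdot L_{t-1}-\psi_t(w)$ over $\Delta$, and plays a decision that is optimal for $w_t/v_t$.
\end{definition}

\begin{theorem}
\label{thm-fast}
Let $\F$ be elementary with $d\geq2$, and let $a\in[2,\infty)$ and $\kappa\in(0,1]$. Suppose that
\begin{equation}
\label{eq-modulus}
	\sigma_y(w)\geq\kappa\norm{w-\pi(y)}_\infty^a\qquad\text{for all }y>0\text{ and all positive }w\in\Delta .
\end{equation}
Then the centered strategy, which does not use the horizon, has regret $O(T^{\gamma(a)})$.
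\end{theorem}

Combining the upper and lower bounds yields the possible rates for the makespan.

\begin{theorem}
\label{thm-rates}
\begin{enumerate}
	\item If $\F$ is trivial, then $R_T(\F)=0$. If it is admissible and not trivial, then $R_T(\F)$ is both $\Omega(T^{1/3})$ and $O(\sqrt T)$. Otherwise, $R_T(\F)=\Theta(T)$.
	\item If $\F$ is a non-trivial admissible polytope, then $R_T(\F)=\Theta(T^{1/3})$.
	\item For every $\gamma\in[1/3,1/2]$, there is a set $\F\subset[0,1]^2$ with $R_T(\F)=\Theta(T^\gamma)$.
\end{enumerate}
\end{theorem}

\paragraph{Cases that remain open}
For $1<p<\infty$, we have classified polytopes but not general convex sets. For the makespan, learnability is settled for all sets, but the exact rate is not. Theorem \ref{thm-flat} needs flatness at one interior point, whereas Theorem \ref{thm-fast} needs a bound that is uniform up to the boundary of the orthant, and the two exponents need not agree. We have also made no attempt to optimize the dependence on $d$.

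\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{lem-test}}
The bound $R_T(\F,p)\leq dT$ is immediate. Let $(y,y')$ be a pair for which the test fails. By homogeneity, we can take both vectors in $[0,1]^d$. The function
\[
	(f,f')\mapsto\max\big\{\norm{f\odot y}_p-V_p(y),\ \norm{f\odot y+f'\odot y'}_p-V_p(y+y')\big\}
\]
is continuous and positive on the compact set $\F^2$, so its minimum $c$ is positive.

Let $n=\lfloor T/2\rfloor$. Consider two sequences of prices, both padded with zeros: $n$ copies of $y$, and $n$ copies of $y$ followed by $n$ copies of $y'$. The player's first $n$ decisions are the same for both, even if he sees the current price. Let $f\in\F$ be their average, and let $f'\in\F$ be the average of his next $n$ decisions on the second sequence. His two regrets are $n$ times the two terms of the maximum. One of them is at least $cn$.

\subsection{Proof of Lemma \ref{lem-cert}}
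The minimax theorem gives $V(y)=\max_{w\in\Delta}\min_{f\in\F}w\cdot(f\odot y)$, so certificates exist. The statement about limits follows from the continuity of $V$.

If $f$ is optimal for $y$, the numbers $f_iy_i$ are at most $V(y)$ and their $w$-average is at least $V(y)$. This proves part 1, and it shows that $J\subseteq\supp y$.

Next, $V(y)\geq V(y_J)\geq\min_fw\cdot(f\odot y)\geq V(y)$. In particular, $J$ is a cut contained in $\supp y$, which proves part 2.

Finally, if $f$ is optimal for $y'$, then $f_i\leq V(y')/y'_i$ on $J$. Thus $V(y)\leq w\cdot(f\odot y)\leq V(y')\sum_{i\in J}w_iy_i/y'_i$, which is part 3.

\subsection{Proof of Lemma \ref{lem-split}}
We use the test in the following form, which comes from part 1 of Lemma \ref{lem-cert}. If $V(y)>0$, $w$ is a certificate for $y$, and $y'\geq0$, then some $f'\in\F$ satisfies
\begin{equation}
\label{eq-test}
	f'_iy'_i\leq V(y+y')-V(y)\quad\text{for }i\in\supp w,\qquad f'_iy'_i\leq V(y+y')\quad\text{for all }i .
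\end{equation}

\paragraph{Concavity}
Let $\supp y=S$ and $\supp y'\subseteq S$. Certificates for $y$ have support $S$, so \eqref{eq-test} gives $V(y')\leq V(y+y')-V(y)$. By continuity, $V$ is superadditive on all non-negative vectors supported in $S$. Being positively homogeneous, it is concave there.

\paragraph{Splitting}
By continuity and homogeneity, it suffices to prove that $V(y+u)=\max\{1,V(u)\}$ when $\supp y=S$, $V(y)=1$, and $u\geq0$ vanishes on $S$.

The function $H(s)=V(y+su)$ is continuous and non-decreasing for $s\geq0$. Since $\F\subseteq[0,1]^d$, it equals $1$ when $s\norm{u}_\infty\leq1$. If it equals $1$ for all $s$, then $sV(u)\leq1$ for all $s$, so $V(u)=0$ and we are done. Otherwise, let
\[
	s^*=\max\{s\mid H(s)=1\}\in(0,\infty),\qquad\bar y=y+s^*u .
\]

\emph{Step 1: $\bar y$ has a certificate whose support does not contain $S$.}
Fix $s>s^*$, and suppose that some certificate for $y+su$ has a support containing $S$. Apply \eqref{eq-test} with first phase $y+su$ and second phase $y'=(s/s^*-1)y$. The sum of these two vectors is $(s/s^*)\bar y$, and $y'$ is supported in $S$. Hence
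\[
	s/s^*-1=V(y')\leq s/s^*-H(s),
\]
which contradicts $H(s)>1$. So, for each $s>s^*$, every certificate for $y+su$ vanishes at some element of $S$. Let $s\downarrow s^*$ along a sequence for which this element is fixed and the certificates converge. The limit $w$ is a certificate for $\bar y$, and $I=S\cap\supp w$ is a proper subset of $S$.

\emph{Step 2: $I$ is empty.}
Let $\pi$ be a certificate for $y$. Its support is $S$, so $\mu=\sum_{i\in I}\pi_i<1$. Put $y^\circ=y-y_I/2$. By part 3 of Lemma \ref{lem-cert},
\[
	V(y^\circ)\geq\frac1{1+\mu}>\frac12 .
\]
Apply \eqref{eq-test} with first phase $y^\circ$, whose certificates have support $S$, and second phase $y_I/2+s^*u$. The sum of these two vectors is $\bar y$, and $V(\bar y)=1$. We obtain $f'\in\F$ with
\[
	f'_i\bar y_i\leq2\big(1-V(y^\circ)\big)<1\quad\text{for }i\in I,\qquad f'_i\bar y_i\leq1\quad\text{for }i\notin S .
\]
If $I$ were non-empty, this would give $w\cdot(f'\odot\bar y)<1$, which is impossible for a certificate.

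\emph{Step 3: conclusion.}
Since $w$ is supported outside $S$, part 2 of Lemma \ref{lem-cert} and monotonicity give $V(s^*u)=1$. For $s\leq s^*$, we then have $H(s)=1\geq sV(u)$. For $s\geq s^*$,
\[
	sV(u)\leq H(s)\leq V\big((s/s^*)\bar y\big)=sV(u).
\]
Thus $H(s)=\max\{1,sV(u)\}$ for all $s$, and we take $s=1$.

\subsection{Proof of Theorem \ref{thm-linear}}
By Lemma \ref{lem-test}, it suffices to show that a set passing the test is admissible. Take a maximal family $S_1,\dots,S_m$ of pairwise disjoint minimal cuts. The set $S_0$ of remaining resources contains no cut, so $V(y_{S_0})=0$ for all $y$. By Lemma \ref{lem-split}, each $\F_{S_k}$ is elementary. Applying the splitting formula to $S_1,\dots,S_m$ in turn gives $V(y)=\max_kV(y_{S_k})$.

\subsection{Proof of Lemma \ref{lem-blocks}}
A vector $x>0$ lies in $\K$ if and only if $V(\one/x)\leq1$. Likewise, its restriction to $S$ lies in $\K_S$ if and only if $V((\one/x)_S)\leq1$. The two sides of the product formula therefore have the same positive points. Each is the closure of its positive points, so they are equal. If all blocks are singletons, $\K$ is a translate of the orthant and $\F$ is trivial.

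Restricting the prices to $S_k$ shows that $R_T(\F)\geq R_T(\F_{S_k})$. Conversely, run a separate strategy on each block. Their decisions, completed by zeros on $S_0$, form a point of $\K$, so the player can choose a point of $\F$ below it. If each block has regret at most $r\geq 0$ and $Y=\sum_tz_t$, his makespan is at most $\max_kV(Y_{S_k})+r=V(Y)+r$.

\subsection{Proof of Lemma \ref{lem-regular}}
\emph{Part 1.} Let $\pi$ be any certificate for $y$ and $v$ any supergradient of $V$ at $y$. By Lemma \ref{lem-cert}, $\pi>0$ and, for all $y'>0$,
\begin{equation}
\label{eq-sandwich}
	\frac{V(y)}{\sum_i\pi_iy_i/y'_i}\leq V(y')\leq V(y)+v\cdot(y'-y).
\end{equation}
The two outer functions are smooth and agree at $y'=y$, so their gradients agree there. This gives $v=V(y)\pi/y$, so both $v$ and $\pi$ are unique. A concave function with a unique supergradient at every point of an open set is continuously differentiable on it. Since $v\cdot y=V(y)$, the upper bound in \eqref{eq-sandwich} equals $v\cdot y'$, and it extends to $y'\geq 0$ by continuity.

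\emph{Part 2.} The set $[d]\setminus\{i\}$ is not a cut, so some $f\in\F$ satisfies $f\leq e_i$. The certificate inequality for this $f$ gives $V(y)\leq\pi_iy_i\leq y_i$. Hence $0<v_i=\pi_iV(y)/y_i\leq\pi_i^2$.

\emph{Part 3.} Let $y'_i=(1+\xi_i)y_i$ with $\xi_i\geq-1/2$. Using $1/(1+\xi_i)\leq1-\xi_i+2\xi_i^2$ and $1/s\geq2-s$ for $s>0$ in the lower bound of \eqref{eq-sandwich}, we get
\begin{equation}
\label{eq-quadratic}
	V(y')\geq v\cdot y'-2\norm{\xi}_\infty^2V(y).
\end{equation}
Take $y'=y+z$. Part 2 gives $\eta V(y)\leq1$, and the first inequality follows.

For the second, we may assume $0<\eta\leq1/4$. Let $v'=\nabla V(y')$. By \eqref{eq-quadratic} and concavity,
\[
	v\cdot y'\pm\eta y_iv_i-8\eta^2V(y)\leq V(y'\pm\eta y_ie_i)\leq V(y')\pm\eta y_iv'_i\leq v\cdot y'\pm\eta y_iv'_i .
\]
Therefore $|\pi_i(y)-y_iv'_i/V(y)|\leq8\eta$. Moreover,
\[
	\frac{y_iv'_i}{V(y)}=\pi_i(y')\,\frac{V(y')/V(y)}{y'_i/y_i},
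\]
and both $V(y')/V(y)$ and $y'_i/y_i$ lie in $[1,1+\eta]$. So $y_iv'_i/V(y)$ is within $\eta$ of $\pi_i(y')$.

\subsection{Proof of Lemma \ref{lem-polytope}}
If $\F$ is a polytope, $\K$ is a full-dimensional polyhedron in $\R_+^d$ with recession cone $\R^d_+$. Each of its facets is therefore defined either by $x_i\geq0$ or by $c\cdot x\geq1$ with $c\geq0$. We call facets of the second kind \emph{proper} and let $\mathcal C$ be the finite set of their vectors $c$. For $y>0$,
\begin{equation}
\label{eq-harmonic}
	V(y)=\min\{s\geq0\mid s\one/y\in\K\}=\max_{c\in\mathcal C}\frac1{\sum_ic_i/y_i}.
\end{equation}
Each term of the maximum is concave and tends to zero when a coordinate in $\supp c$ does. If the supports are disjoint, they are thus the blocks of an admissible set.

For the converse, by Lemma \ref{lem-blocks}, it suffices to treat an elementary polytope. If $c$ attains the maximum in \eqref{eq-harmonic} at $y$, then $V(y)c/y$ is a certificate for $y$. By Lemma \ref{lem-regular}, only one $c$ can do so. The sets on which the various $c\in\mathcal C$ attain the maximum thus partition the open orthant into finitely many relatively closed sets. The orthant is connected, so a single $c$ attains the maximum everywhere, and $\K=\{x\geq0\mid c\cdot x\geq1\}$.

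\subsection{Proof of Theorem \ref{thm-polytope}}
For $p=\infty$, combine Theorem \ref{thm-linear} and Lemma \ref{lem-polytope}. Let $1<p<\infty$ and $1/p+1/q=1$. By Lemma \ref{lem-test}, we must show that a polytope passing the test for $p$ is a simplex product. This is clear for $d=1$, so let $d\geq 2$. Recall that a ridge of $\K$, that is, a face of dimension $d-2$, lies in exactly two facets.

\paragraph{Adjacent facets have disjoint supports}
Consider a ridge that is not contained in a coordinate hyperplane. Its two facets are proper, say $c\cdot x=1$ and $c'\cdot x=1$. Choose $x'$ in the relative interior of the ridge. Then $x'>0$, and no other facet contains $x'$. Let $h$ satisfy $c\cdot h=0$ and $c'\cdot h\geq0$. For small $\delta>0$, the point $x=x'+\delta h$ is positive, lies in $\K$, and satisfies $c\cdot x=1$. Define
\[
	y=c^{1/p}\odot x^{-1/q},\qquad y'=(c')^{1/p}\odot(x')^{-1/q},\qquad w=(c'\odot x')^{1/q}.
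\]
The gradient of the convex function $f\mapsto\norm{f\odot y}_p^p/p$ at $x$ is $c$, so $x$ minimizes this function over $\K$. By strict convexity of the norm, every $f$ that is optimal for $y$ satisfies $f\odot y=x\odot y$. Furthermore, $\norm{x'\odot y'}_p=\norm{w}_q=1$, the vector $w$ is the gradient of $\norm{\cdot}_p$ at $x'\odot y'$, and $w\odot y'=c'$.

Apply the test to $(\epsilon y,y')$, and let $f,f'$ be the resulting decisions. Using $c'\cdot f'\geq1$ and H\"older's inequality,
\begin{align*}
	1+\epsilon\,w\cdot(x\odot y)&\leq w\cdot(\epsilon f\odot y+f'\odot y')\leq V_p(\epsilon y+y')\\
	&\leq\norm{x'\odot(\epsilon y+y')}_p=1+\epsilon\,w\cdot(x'\odot y)+o(\epsilon).
\end{align*}
Letting $\epsilon\to0$ gives $(w\odot y)\cdot h\leq0$. Letting $\delta\to0$ then gives $b\cdot h\leq0$, where $b=c^{1/p}\odot(c')^{1/q}$.

This holds for all $h$ with $c\cdot h=0$ and $c'\cdot h\geq0$. By Farkas' lemma, $b=\alpha c-\beta c'$ for some $\alpha\in\R$ and $\beta\geq0$. For $i\in\supp c$, the ratio $t_i=c'_i/c_i$ therefore solves $t_i^{1/q}+\beta t_i=\alpha$. The left side is strictly increasing in $t_i\geq0$, so all these ratios equal one number $t$.

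Suppose that the supports of $c$ and $c'$ intersect. Then $t>0$, so $\supp c\subseteq\supp c'$. Exchanging the roles of the two facets gives the opposite inclusion. Hence $c'=tc$, and $c\cdot x'=c'\cdot x'=1$ forces $c=c'$, a contradiction.

\paragraph{From adjacent facets to all facets}
Fix a proper facet $\mathcal G=\{x\in\K\mid c\cdot x=1\}$, and let $S=\supp c$. Within its hyperplane, $\mathcal G$ is described by one inequality for each ridge that it contains. Since $\mathcal G$ is not contained in a coordinate hyperplane, a ridge lying in $\{x_i=0\}$ is described by $x_i\geq0$. Any other ridge is described by a proper inequality $c'\cdot x\geq1$ with $\supp c'\cap S=\emptyset$. Consequently,
\[
	\mathcal G=\{x\in\R_+^S\mid c\cdot x=1\}\times\K',
\]
where $\K'\subseteq\R_+^{[d]\setminus S}$ is defined by these inequalities $c'\cdot x\geq 1$. It follows that
\[
	\K\supseteq\mathcal G+\R_+^d=\{x\in\R_+^S\mid c\cdot x\geq1\}\times\K'\supseteq\K,
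\]
where the last inclusion holds because all the inequalities involved are valid on $\K$. So $\K$ is this product, and every other proper facet has support disjoint from $S$. As $\mathcal G$ was arbitrary, $\F$ is a simplex product.

\subsection{Proof of Lemma \ref{lem-log}}
The opponent uses phases $j=0,\dots,k$ of $n$ rounds each, starting from $S_0=[d]$. In phase $j$, the price vector is $\one_{S_j}/|S_j|$. For $j<k$, the set $S_{j+1}$ is the half of $S_j$ with the largest accumulated loads at the end of phase $j$.

Every $f\in\F$ satisfies $\sum_{i\in S_j}f_i\geq|S_j|^2/(2d)$. Phase $j$ thus raises the average load on $S_j$ by at least $n/(2d)$, and passing to $S_{j+1}$ does not lower the average. The final makespan is at least $n(k+1)/(2d)$.

The sets $S_j$ are nested, so one permutation satisfies $f_i\leq|S_j|/d$ for all $j$ and all $i\in S_j$. A resource whose last phase is $j$ has total price $n\sum_{l\leq j}1/|S_l|\leq2n/|S_j|$. This permutation therefore has makespan at most $2n/d$.

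\subsection{Proof of Theorem \ref{thm-flat}}
Write $v=\nabla V(y)$, $\pi=\pi(y)$, $\sigma=\sigma_y$, and $\gamma=\gamma(a)$. These do not change when $y$ is rescaled, so we assume that $V(y)\leq\min_jv_j/2$. We also rescale $h$ so that $|h_j|\leq\pi_j$ for all $j$. Then $\pi\pm h\in\Delta$ and $\norm{h}_1\leq1$.

\paragraph{The prices}
For $|\theta|\leq1/2$, let
\[
	w^\theta=\pi+\theta h>0,\qquad z^\theta=V(y)\,\frac{\pi(w^\theta/v)}{v}\in(0,1/2]^d .
\]
We have $v\cdot z^\theta=V(y)$. Since $\pi(w^\theta/v)$ is a certificate for $w^\theta/v$, every $f\in\F$ satisfies
\begin{equation}
\label{eq-equalize}
	w^\theta\cdot(f\odot z^\theta)-v\cdot z^\theta\geq V(y)\big(V(w^\theta/v)-1\big)\geq-\sigma(w^\theta).
\end{equation}
Fix $i$ with $h_i\neq0$. By continuity, $b=\min_{|\theta|\leq1/2}z^\theta_i$ is positive. Both vectors $z^\theta\pm be_i$ lie in $[0,1]^d$. Set
\[
	c_0=\min\{bv_i/2,\ (bh_iv_i)^2/8\},\qquad\epsilon=T^{\gamma-1},\qquad\rho=c_1\epsilon^{1/a}.
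\]
We take $T\geq4$, so that $\epsilon\leq1/2$. By the hypothesis, we can choose $c_1\in(0,1/2]$, independently of $T$, such that $\sigma(w^\theta)\leq c_0\epsilon/2$ whenever $|\theta|\leq\rho$.

\paragraph{The potential}
With $L_n=\sum_{t\leq n}f_t\odot z_t$ and $Y_n=\sum_{t\leq n}z_t$, define
\[
	D_n=h\cdot L_n,\qquad P_n=\pi\cdot L_n-v\cdot Y_n+\frac\epsilon2D_n^2 .
\]
Suppose that $\theta=\epsilon D_{n-1}$ satisfies $|\theta|\leq\rho$. If round $n$ has decision $f$ and price $z$, then
\[
	P_n-P_{n-1}=w^\theta\cdot(f\odot z)-v\cdot z+\frac\epsilon2\big(h\cdot(f\odot z)\big)^2 .
\]
If $f_i\leq v_i/2$, then by \eqref{eq-equalize} the price $z^\theta-be_i$ makes this increment at least $-\sigma(w^\theta)+bv_i/2$. If $f_i>v_i/2$, the average of the increments for the two prices $z^\theta\pm be_i$ is at least $-\sigma(w^\theta)+\epsilon(bh_if_i)^2/2$. In either case, the opponent has a price for which
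\[
	P_n-P_{n-1}\geq c_0\epsilon-\sigma(w^\theta)\geq c_0\epsilon/2 .
\]

\paragraph{Stopping}
The opponent plays such prices until the first round $n$ at which $\epsilon|D_n|>\rho$ or $n=T$, and plays zero afterwards. Since $|D_n-D_{n-1}|\leq1$, we have $\epsilon|D_n|\leq\rho+\epsilon\leq1$. Using $\pi\pm h\in\Delta$ and $V(Y_n)\leq v\cdot Y_n$,
\[
	r_T\geq\pi\cdot L_n+|D_n|-v\cdot Y_n\geq P_n+\frac{|D_n|}2\geq\frac{c_0\epsilon n+|D_n|}2 .
\]
If $n=T$, then $\epsilon n=T^\gamma$. Otherwise, $|D_n|>\rho/\epsilon=c_1T^\gamma$. This proves the theorem.

\subsection{Proof of Theorem \ref{thm-sqrt}}
For the makespan, Lemma \ref{lem-blocks} lets us assume that $\F$ is elementary. Let $Y=\sum_tz_t$ and $\eta_t=\max_iz_{t,i}/y_{t,i}$. Since $s\leq2\log(1+s)$ on $[0,1]$, we have $\sum_t\eta_t\leq2d\log(T+1)$. Lemma \ref{lem-regular} then gives
\[
	\sum_{t=1}^Tv_t\cdot z_t\leq V(y_{T+1})+2\sum_{t=1}^T\eta_t\leq V(Y)+1+4d\log(T+1).
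\]
For any gains $g_t\in[0,1]^d$, exponential weights produces positive vectors $w_t\in\Delta$, each depending only on the earlier gains, such that $\max_i\sum_tg_{t,i}\leq\sum_tw_t\cdot g_t+\sqrt{(T/2)\log d}$ \cite[Theorem 2.2]{cbl}. Take $g_t=f_t\odot z_t$. By \eqref{eq-response}, $w_t\cdot g_t\leq v_t\cdot z_t$, and so
\[
	r_T\leq\sqrt{(T/2)\log d}+1+4d\log(T+1).
\]
Simplex products are admissible by \eqref{eq-harmonic}, so this also covers the second statement for $p=\infty$.

Now let $\F$ be a simplex product and $1<p<\infty$. We use the result that the probability simplex admits $O(\sqrt T)$ regret for the $L^p$ norm, see \cite{ekmm} and \cite[Theorem 4.4]{kwon}. The vertices of $\K$ belong to $[0,1]^d$, so $c^k_i\geq1$ on $S_k=\supp c^k$. Playing $\alpha_i/c^k_i$ on $S_k$, for a probability vector $\alpha$, is the simplex game with prices $z_i/c^k_i\in[0,1]$. Run one strategy on each $S_k$, put zeros on the other resources, and play a point of $\F$ below the resulting point of $\K$. The player's cost is at most the $L^p$ norm of the vector of block costs, and $V_p(Y)$ is the $L^p$ norm of $(V_p(Y_{S_k}))_k$. By the triangle inequality, the regret is at most the sum of the regret bounds of the blocks.

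\subsection{Proof of Theorem \ref{thm-fast}}
Let $\gamma=\gamma(a)$, $\tau_t=V(y_t)$, and $\eta_t=\max_iz_{t,i}/y_{t,i}$. Note that
\[
	\rho_t\leq1,\qquad\rho_t^a=(1+\tau_t)^{\gamma-1},\qquad\rho_t^{1-a}=(1+\tau_t)^\gamma .
\]
Splitting the integral of $\varphi_t''$ at $\rho_t$ gives
\begin{equation}
\label{eq-slope}
	|\varphi_t'|\leq A\Big(\rho_t^{1-a}+\frac{\rho_t^{1-a}}{a-1}\Big)\leq2A(1+\tau_t)^\gamma .
\end{equation}
We follow the potential $\Phi_t=\max_{w\in\Delta}\{w\cdot L_{t-1}-\psi_t(w)\}$, which satisfies $\Phi_1\leq0$. The maximizer $w_t$ is unique by strict convexity and positive because of the barrier.

\paragraph{Adding the loads of one round}
Fix $t$ and drop this index. Let $g=f\odot z$, $\sigma=\sigma_y(w)$, and write $\psi(w)=\sum_i\psi_i(w_i)$, with each $\psi_i$ defined on $(0,\infty)$. Put
\[
	s_i=|w_i-\pi_i|,\qquad E_i=\rho^a+s_i^a\leq2,\qquad\delta_i=\frac\kappa2E_i\min\{w_i,\pi_i\}.
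\]
We claim that
\begin{equation}
\label{eq-step}
	\psi_i'(w_i+\delta_i)-\psi_i'(w_i)\geq g_i .
\end{equation}
By \eqref{eq-response} and Lemma \ref{lem-regular}, we have $g_i\leq f_i\leq v_i/w_i\leq\pi_i^2/w_i$. Both terms of $\psi_i$ are convex, so it suffices to bound the contribution of one of them.

Suppose first that $w_i\geq\pi_i/2$. Since $\delta_i\leq E_i/2\leq\max\{\rho,s_i\}$, every $u\in[w_i,w_i+\delta_i]$ satisfies $|u-\pi_i|\leq2\max\{\rho,s_i\}$, and hence $\rho^a+|u-\pi_i|^a\leq2^{a+1}E_i$. The term $\varphi$ contributes at least
\[
	\frac{A\delta_i}{2^{a+1}E_i}\geq\frac{A\kappa\pi_i}{2^{a+3}}=2\pi_i\geq\frac{\pi_i^2}{w_i}.
\]
Suppose next that $w_i<\pi_i/2$. Then $s_i\geq\pi_i/2$ and $\delta_i=\kappa E_iw_i/2\leq w_i$. Also, $\rho^{2-a}E_i=\rho^2(1+(s_i/\rho)^a)\geq s_i^2$. The barrier contributes
\[
	\frac{A\rho^{2-a}\delta_i}{w_i(w_i+\delta_i)}\geq\frac{A\kappa\rho^{2-a}E_i}{4w_i}\geq\frac{A\kappa\pi_i^2}{16w_i}\geq\frac{\pi_i^2}{w_i}.
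\]
This proves \eqref{eq-step}.

By optimality of $w$, the vector $L_{t-1}-\nabla\psi(w)$ is a multiple of $\one$. For any positive $w'\in\Delta$, we therefore have
\[
	w'\cdot L_t-\psi(w')=\Phi_t+w\cdot g+\sum_i\int_{w_i}^{w'_i}\big(g_i-\psi_i'(u)+\psi_i'(w_i)\big)\,du .
\]
The $i$th integral is non-positive if $w'_i\leq w_i$. Otherwise, its integrand is at most $g_i$ and, by \eqref{eq-step}, is non-positive beyond $w_i+\delta_i$. In both cases, the integral is at most $g_i\delta_i$. By \eqref{eq-response} and \eqref{eq-modulus},
\[
	w\cdot g\leq(1-\sigma)\,v\cdot z,\qquad g_i\delta_i\leq\kappa E_i\,w_if_iz_i\leq(\rho^a+\sigma)\,v_iz_i .
\]
The slack cancels. Restoring the index $t$, we get
\begin{equation}
\label{eq-loads}
	\max_{w'\in\Delta}\{w'\cdot L_t-\psi_t(w')\}\leq\Phi_t+(1+\rho_t^a)\,v_t\cdot z_t .
\end{equation}

\paragraph{Moving the center}
Since $\rho_{t+1}\leq\rho_t$ and $a\geq2$, we have $\varphi_{t+1}\geq\varphi_t$ and $\rho_{t+1}^{2-a}\geq\rho_t^{2-a}$. Together with \eqref{eq-slope} and part 3 of Lemma \ref{lem-regular}, this gives
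\[
	\psi_{t+1}(w)\geq\psi_t(w)-18Ad\,(1+\tau_t)^\gamma\eta_t\qquad\text{for all positive }w\in\Delta .
\]
Combine this with \eqref{eq-loads} and $v_t\cdot z_t\leq\tau_{t+1}-\tau_t+2\eta_t$, and sum over $t$:
\[
	\Phi_{T+1}\leq\tau_{T+1}+\sum_{t=1}^T(1+\tau_t)^{\gamma-1}(\tau_{t+1}-\tau_t)+(18Ad+4)\sum_{t=1}^T(1+\tau_t)^\gamma\eta_t .
\]
If $(x_t)$ is a non-decreasing sequence in $[1,T+2]$ with increments at most $1$, then $x_{t+1}\leq2x_t$, and so
\[
	\sum_tx_t^{\gamma-1}(x_{t+1}-x_t)\leq2\int_1^{T+2}x^{\gamma-1}\,dx=O(T^\gamma).
\]
Taking $x_t=1+\tau_t$ bounds the first sum. For the second, part 2 of Lemma \ref{lem-regular} gives $1+\tau_t\leq2y_{t,i}$ for every $i$. Hence $(1+\tau_t)^\gamma\eta_t\leq2\sum_iy_{t,i}^{\gamma-1}z_{t,i}$, and we take $x_t=y_{t,i}$. With $Y=\sum_tz_t$, we have $\tau_{T+1}\leq V(Y)+1$, and thus
\[
	\Phi_{T+1}\leq V(Y)+O(T^\gamma).
\]

\paragraph{Comparing with the makespan}
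Let $j$ be a most loaded resource, and let $w^\circ=(1-1/T)e_j+\one/(dT)$. Then $w^\circ\cdot L_T\geq\norm{L_T}_\infty-1$. By \eqref{eq-slope},
\[
	\psi_{T+1}(w^\circ)\leq2Ad\,(T+2)^\gamma+Ad\,(T+2)^{\frac{a-2}{2a-1}}\log(dT)=O(T^\gamma).
\]
It follows that $\norm{L_T}_\infty\leq\Phi_{T+1}+O(T^\gamma)\leq V(Y)+O(T^\gamma)$.

\subsection{Proof of Theorem \ref{thm-rates}}
By Lemma \ref{lem-blocks}, a non-trivial admissible set has a block with at least two elements. Part 1 then follows from the same lemma and Theorems \ref{thm-linear}, \ref{thm-flat}, and \ref{thm-sqrt}.

For part 2, each block is a weighted simplex by Lemma \ref{lem-polytope}, so equality holds in \eqref{eq-chi}. With $s=\norm{w-\pi(y)}_\infty\leq1$, we have $\chi^2\geq s^2$, and hence
\begin{equation}
\label{eq-simplex}
	\sigma_y(w)\geq\frac{s^2}{1+s^2}\geq\frac{s^2}2 .
\end{equation}
Theorem \ref{thm-fast} applies with $a=2$ to each block with at least two elements. This proves part 2, as well as part 3 for $\gamma=1/3$.

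It remains to construct a set with regret $\Theta(T^{\gamma(a)})$ for each $a\in(2,\infty]$. For $a=\infty$, read $|s|^a$ as $0$ in the definition of the arc below. Multiplying $\F$ by a positive constant changes neither $\pi$ nor $\sigma$, so we may scale the set into $[0,1]^2$ afterwards.

\paragraph{The set}
Consider the arc
\[
	x(s)=\Big(\frac1{1+s+|s|^a},\ \frac1{1-s+|s|^a}\Big),\qquad|s|\leq s_0 .
\]
It is twice continuously differentiable, and at $s=0$ it agrees to second order with the hyperbola $1/x_1+1/x_2=2$. For small $s_0>0$, it is thus the graph of a convex function with negative slope. Extend it along its two end tangents until it meets the axes, and let $\F$ be the convex hull of the resulting curve. Then $\{1,2\}$ is a minimal cut, and $\{V=1\}$ consists of the reciprocals of the positive points of the curve.

\paragraph{Concavity}
The curve is continuously differentiable and transversal to the rays from the origin, so $G(t)=V(t,1-t)$ is continuously differentiable on $(0,1)$. On the two outer intervals, which correspond to tangent segments $c\cdot x=1$ with $c>0$,
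\[
	G(t)=\frac{t(1-t)}{c_1(1-t)+c_2t},\qquad-G''(t)=\frac{2c_1c_2}{(c_1(1-t)+c_2t)^3}.
\]
On the middle interval,
\[
	t=\frac12+\frac s{2(1+|s|^a)},\qquad G(t)=\frac1{2(1+|s|^a)}.
\]
For $a=\infty$, $G$ is constant there. For $a<\infty$, we get
\[
	G'(t)=-\frac{a\,s|s|^{a-2}}{1-(a-1)|s|^a},
\]
so, for small $s_0$, $-G''(t)$ is bounded above and below by positive multiples of $|t-1/2|^{a-2}$. In both cases $G$ is concave. By homogeneity, so is $V$, and $\F$ is elementary.

\paragraph{Lower bound}
At $y=(1,1)$, we have $\nabla V(y)=\pi(y)=(1/2,1/2)$, and
\[
	\sigma_y(1/2+\theta,1/2-\theta)=1-2G(1/2+\theta)=O(|\theta|^a).
\]
Theorem \ref{thm-flat} gives $R_T(\F)=\Omega(T^{\gamma(a)})$. For $a=\infty$, Theorem \ref{thm-sqrt} matches this bound.

\paragraph{Upper bound}
Let $a<\infty$. We verify \eqref{eq-modulus}, writing $v=\nabla V(y)$ and $\pi=\pi(y)$.

Suppose first that $y_1/y_2\leq\lambda$, for a sufficiently small constant $\lambda>0$. Then $y$ lies in a cone on which $V$ is the function of a weighted simplex, and $\pi_1\geq1/2$. Let $w'=(w+\pi)/2$. Since $w'_1/\pi_1\leq2$ and $w'_2/\pi_2\geq1/2$, the ratio of the coordinates of $w'/v$ is at most $4\lambda$, so $w'/v$ lies in the same cone. By convexity of $\sigma_y$ and \eqref{eq-simplex},
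\[
	\sigma_y(w)\geq2\sigma_y(w')\geq\tfrac14\norm{w-\pi}_\infty^2\geq\tfrac14\norm{w-\pi}_\infty^a .
\]
The case $y_2/y_1\leq\lambda$ is symmetric.

For the remaining $y$, the coordinates of $v$ lie between two positive constants. Let $\tilde y=w/v$, $t=y_1/\norm{y}_1$, and $\tilde t=\tilde y_1/\norm{\tilde y}_1$. Then
\[
	\sigma_y(w)=v\cdot\tilde y-V(\tilde y)=\norm{\tilde y}_1\big(G(t)+G'(t)(\tilde t-t)-G(\tilde t)\big).
\]
Except at the two junctions, $-G''(u)\geq c|u-1/2|^{a-2}$ for a constant $c>0$. Integrating twice shows that $\sigma_y(w)\geq c'|\tilde t-t|^a$ for a constant $c'>0$. Finally, $w_1$ and $\pi_1$ are the values at $\tilde t$ and $t$ of the function $u\mapsto v_1u/(v_1u+v_2(1-u))$, whose Lipschitz constant on $[0,1]$ is uniformly bounded. Hence $\norm{w-\pi}_\infty=O(|\tilde t-t|)$. This proves \eqref{eq-modulus}, and Theorem \ref{thm-fast} gives $R_T(\F)=O(T^{\gamma(a)})$.

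\end{document}
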